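# Corrected Inertial Proximal Algorithms for Monotone Inclusions That May Have No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé obtained fast rates for his corrected relaxed inertial proximal algorithm (CRIPA), assuming that the maximally monotone operator $A$, on a real Hilbert space, has a zero. We remove this assumption. Let $v$ be the element of least norm in the closure of the range of $A$. Under weaker conditions on the parameters than his, the residuals $u_n$ of CRIPA always converge strongly to $v$. If $v$ lies in the range of $A$, all his estimates hold once the drift along $v$ is subtracted. For a constant proximal index we then have $\|u_n-v\|^2\le\|u_n\|^2-\|v\|^2=o(n^{-2})$. The best earlier bound on $\|u_n-v\|^2$ known to us is $\mathcal O(n^{-2})$ up to a logarithmic factor.

Next, for a fast Krasnosel'skiĭ–Mann scheme with constant index $r$ and any maximally monotone $A$, we prove that
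$$\|u_n\|^2\le\|w\|^2+\frac{4\|x_0-q\|^2}{r^2n^2}\qquad\text{whenever } w\in Aq \text{ and } n\ge1 .$$
When the number $N\ge2$ of iterations is fixed beforehand, we construct a method whose last residual obeys this inequality with $\sin^2(\pi/(2N))$ in place of $4/N^2$. In infinite dimension, no deterministic method using $N$ evaluations of the same resolvent has a smaller constant. The last two results extend to arbitrary prescribed indexes.

**Keywords** Accelerated proximal algorithm · Correction term · Inconsistent inclusion · Infeasibility detection · Global rate of convergence

## 1 Introduction

### 1.1 The problem under study

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone. Its resolvent is $J_{rA}=(I+rA)^{-1}$ and its Yosida regularization is $A_r=r^{-1}(I-J_{rA})$. We study the inclusion $0\in A\bar x$ without assuming that it has a solution. Operators without zeros arise, for example, when a multiplier method is applied to an infeasible program.

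The closure of $\operatorname{ran}A$ is convex [4, Chap. 21], so it has a unique element $v$ of least norm. The projection inequality gives
$$\langle u-v,v\rangle\ge0\quad\text{and}\quad\|u-v\|^2\le\|u\|^2-\|v\|^2\qquad(u\in\operatorname{ran}A).\tag{1.1}$$
We say that $v$ is *attained* if $v\in\operatorname{ran}A$. Thus $A$ has a zero exactly when $v$ is attained and equals $0$. In general, the aim is to find points of the graph of $A$ whose residual $u$ makes $\|u\|^2-\|v\|^2$ small.

### 1.2 A short review of earlier work

#### 1.2.1 Inclusions with a solution

With a constant index $r$, Kim's accelerated proximal method [9] has residuals at most $\operatorname{dist}(x_0,A^{-1}(0))/(rn)$. Park and Ryu [12] showed that this bound is exactly optimal.

Maingé [10, Theorem 1] proved that CRIPA converges weakly, with residuals $o(n^{-1})$ for constant indexes and faster rates for growing ones. Boţ and Nguyen [6] obtained weak convergence and the rate $o(n^{-1})$ for their fast Krasnosel'skiĭ–Mann iteration. Boţ, Chenchene and Fadili [5] enlarged its range of parameters, and Zhang, Zhou and Zhang [16] recently combined this rate with strong convergence. All these results assume that a solution exists.

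#### 1.2.2 Inclusions without a solution

The asymptotic role of $v$ goes back to Pazy [14] and to Baillon, Bruck and Reich [3]. When $v$ is attained, the normalized iterates of a fixed-point iteration estimate it at the rate $\mathcal O(n^{-1})$; see Applegate, Díaz, Lu and Lubin [1]. Such an estimate does not supply a point whose residual is close to $v$.

The closest work to ours is that of Park and Ryu [13]. For attained $v$, they bound the squared distance from the residual to $v$ by $\mathcal O(n^{-1})$ for the unaccelerated iteration. For Halpern's iteration they obtain $\mathcal O(n^{-2})$ up to a logarithmic factor. They also prove a worst-case lower bound of order $n^{-2}$.

### 1.3 CRIPA and an overview of the results

#### 1.3.1 The algorithm

Fix $\lambda,k_0,b,\bar c>0$ and $a,c,a_1,a_2\ge0$. Set
$$k_n=k_{n-1}\Big(1+\frac a{bn+c}\Big)\ \ (n\ge1),\qquad\theta_n=1-\frac{a_1}{bn+\bar c},\qquad\gamma_n=1-\frac{a_2}{bn+\bar c}.$$

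**(CRIPA)** [10]

▷ **Step 1.** Choose $z_{-1},x_{-1},x_0\in\mathcal H$.

▷ **Step 2.** For $n\ge0$, compute
$$z_n=x_n+\theta_n(x_n-x_{n-1})+\gamma_n(z_{n-1}-x_n),\qquad x_{n+1}=\frac{z_n+k_nJ_{\lambda(1+k_n)A}(z_n)}{1+k_n}.$$

Our only condition on these parameters is
$$a_2>b,\qquad a_1>b+a+a_2.\tag{1.2}$$
Theorem 1 of [10] also requires $a_2>2b$ and restricts $c$ and $\bar c$. For $a=0$, condition (1.2) is the counterpart of the range used in [5].

#### 1.3.2 The main results

Theorem 1 shows that $A_\lambda(x_n)\to v$ under (1.2), for every $A$. When $v$ is attained, it extends each estimate of [10, Theorem 1] and gives
$$\|A_\lambda(x_n)\|^2-\|v\|^2=o\big((nk_n)^{-2}\big).$$
For constant indexes, this removes the logarithm from the rate in [13] and replaces $\mathcal O$ by $o$.

The other results concern explicit bounds on a computed residual $u_n$, of the form
$$\|u_n\|^2\le\|w\|^2+\mu^2\|x_0-q\|^2\qquad\text{for all }(q,w)\in\operatorname{gra}A.\tag{1.3}$$
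Inequality (1.3) compares $u_n$ with every point of the graph, and it requires neither a zero nor the attainment of $v$. The coefficient of $\|w\|^2$ is exactly one, which is what yields rates toward $v$ through (1.1).

- Theorem 2 proves (1.3) at every $n$ with $\mu=2/(rn)$, for a corrected scheme with constant index $r$. This scheme also has the little-o rates when $v$ is attained.
- Theorem 3 treats arbitrary indexes $r_1,\dots,r_N$ fixed in advance, with $N\ge2$. It achieves (1.3) at $n=N$, with $\mu$ determined by $\sum_{n\le N}\arcsin(\mu r_n)=\pi/2$.
- Theorem 4 shows that this value of $\mu$ is optimal in (1.3) among deterministic methods when $\dim\mathcal H=\infty$.

### 1.4 Organization of the paper

Section 2 rewrites CRIPA in a moving frame and states a Lyapunov inequality. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 determines the best constant in (1.3). Three technical proofs are deferred to the Appendix. As in [10], we write $\dot y_n=y_n-y_{n-1}$ for any sequence $(y_n)$.

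## 2 Preliminaries on CRIPA

Assume (1.2). Dividing $a,c,a_1,a_2,\bar c$ by $b$, we take $b=1$ in this section and in the proof of Theorem 1.

### 2.1 Formulation in a moving frame

Put $\rho_n=\lambda k_n$ and $u_n=A_\lambda(x_n)$. The vector $u=A_{\lambda+\rho_n}(z_n)$ satisfies $x_{n+1}=z_n-\rho_nu$ and $u\in A(x_{n+1}-\lambda u)$. Hence $u=u_{n+1}$ and, as in [10, Lemma 1],
$$z_n-x_{n+1}=\rho_nu_{n+1},\qquad\dot x_{n+1}+\rho_nu_{n+1}=\theta_n\dot x_n+\gamma_n\rho_{n-1}u_n\qquad(n\ge1).\tag{2.1}$$
We have $\operatorname{ran}A_\lambda=\operatorname{ran}A$, because $w\in Ay$ is equivalent to $w=A_\lambda(y+\lambda w)$.

The drift caused by a constant residual is described by the scalars
$$\ell_0=\ell_1=0,\qquad\dot\ell_{n+1}=\theta_n\dot\ell_n+\rho_n-\gamma_n\rho_{n-1}\quad(n\ge1).\tag{2.2}$$

**Lemma 1** *Let $\zeta_n=\dot\ell_{n+1}/\rho_n$ and $\zeta=(a+a_2)/(a+a_1)$. Then $\zeta_n\to\zeta$, $\dot\zeta_n=\mathcal O(n^{-1})$ and $\ell_n\sim\zeta n\rho_n/(1+a)$.*

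*Proof* Since $\rho_{n-1}/\rho_n=1-a/n+\mathcal O(n^{-2})$, equation (2.2) gives
$$\zeta_n-\zeta=\Big(1-\frac{a+a_1}n+\mathcal O(n^{-2})\Big)(\zeta_{n-1}-\zeta)+\mathcal O(n^{-2}).$$
The first two claims follow, because $\sum n^{-1}=\infty$ and $\sum n^{-2}<\infty$. The third follows from the Stolz–Cesàro theorem, since $(n+1)\rho_{n+1}-n\rho_n\sim(1+a)\rho_n$. □

Fix any $q\in\mathcal H$ and let $w=A_\lambda(q)$. Define
$$X_n=x_n-q+\ell_nw,\qquad U_n=u_n-w,\qquad\phi_n=\langle U_n,w\rangle,\qquad g_n=\langle U_n,x_n-q\rangle\ge0,$$
$$\beta_n=\frac{a_1-1}{n+\bar c},\qquad\eta=\frac{a_2-1}{a_1-1}\in(0,1),\qquad t_n=\frac{\rho_n}{\beta_n},\qquad Y_n=\frac{\dot X_{n+1}+\rho_nU_{n+1}}{\beta_n}.$$
Note that
$$t_n\sim\frac{n\rho_n}{a_1-1},\qquad\frac{t_{n+1}}{t_n}=1+\frac{1+a}n+\mathcal O(n^{-2}).\tag{2.3}$$

**Lemma 2** *For $n\ge1$,*
$$\dot X_{n+1}=\beta_n(Y_n-t_nU_{n+1}),\qquad Y_{n+1}=(1-\beta_n)Y_n+(1-\eta)\rho_nU_{n+1}.\tag{2.4}$$

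*Proof* The first equality is the definition of $Y_n$. By (2.2), the pair $(X_n,U_n)$ obeys the second relation in (2.1). Therefore $\beta_{n+1}Y_{n+1}=\theta_{n+1}\dot X_{n+1}+\gamma_{n+1}\rho_nU_{n+1}$. Multiplying by $n+1+\bar c$ and substituting for $\dot X_{n+1}$, we get
$$(a_1-1)Y_{n+1}=(n+1+\bar c-a_1)\beta_nY_n+(a_1-a_2)\rho_nU_{n+1}.$$
This is the second equality. □

For $w=0$, system (2.4) has the form of the symplectic proximal method of Yuan and Zhang [15].

### 2.2 An inequality for the Lyapunov analysis

The pairs $(X_n,U_n)$ need not be monotonically related, and the defect involves the numbers $\phi_n$. We control it by combining two energies:
$$F_n=\frac{\|X_n+Y_n\|^2}\eta+\frac{\|Y_n\|^2}{1-\eta},\qquad V_n=(1-\beta_n)\big(t_n^2\|U_n\|^2-2t_n\langle U_n,Y_n\rangle+2\zeta_nt_n^2\phi_n\big).$$

**Proposition 1** *There are an integer $n_0$, positive constants $K,\epsilon,C$ and numbers $\pi_n,\pi_n'\in[\epsilon,C]$, depending only on the parameters, with the following property. For every $q\in\mathcal H$ and $n\ge n_0$, we have $\ell_{n+1}>0$, and $\mathcal E_n=V_n+KF_n$ satisfies*
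$$F_n-F_{n+1}\ge2\rho_n\ell_{n+1}\phi_{n+1},\tag{2.5a}$$
$$\mathcal E_n\ge\tfrac14t_n^2\|U_n\|^2+\pi_n't_n^2\phi_n+F_n,\tag{2.5b}$$
$$\mathcal E_n-\mathcal E_{n+1}\ge\frac{t_n^2}n\big(\epsilon\|U_{n+1}\|^2+\pi_n\phi_{n+1}\big)+\frac{\|Y_n\|^2}n+\rho_ng_{n+1}+\tfrac12t_n^2\|\dot u_{n+1}\|^2.\tag{2.5c}$$

See Appendix A.1 for the proof.

## 3 CRIPA for arbitrary maximally monotone operators

### 3.1 The main result

**Theorem 1** *Let $A$ be maximally monotone and let $(x_n,z_n)$ be generated by CRIPA under (1.2). Put $u_n=A_\lambda(x_n)$ and $y_n=x_n+\ell_nv$, with $\ell_n$ given by (2.2).*

*(i) The sequence $(u_n)$ converges strongly to $v$.*

*(ii) Suppose that $v$ is attained. Then*
$$\|u_n\|^2-\|v\|^2=o\big((nk_n)^{-2}\big),\qquad\sum_nnk_n^2\big(\|u_n\|^2-\|v\|^2\big)<\infty,\tag{3.1a}$$
$$\|\dot y_n\|=o(n^{-1}),\qquad\sum_nn\|\dot y_n\|^2<\infty,\tag{3.1b}$$
$$\sum_nn^2\|\dot y_{n+1}-\dot y_n\|^2<\infty,\qquad\sum_nn^2k_n^2\|\dot u_{n+1}\|^2<\infty.\tag{3.1c}$$
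*In particular, $\|u_n-v\|=o((nk_n)^{-1})$. For every $q\in A_\lambda^{-1}(v)$, the sequence $(\|y_n-q\|)$ converges and*
$$\sum_nk_n\langle u_n-v,x_n-q\rangle<\infty.\tag{3.1d}$$

*(iii) If $A$ has a zero, then $(x_n)$ and $(z_n)$ converge weakly to the same zero.*

**Remark 1** If $A$ has a zero, then $v=0$ and $y_n=x_n$, so Theorem 1 contains every conclusion of [10, Theorem 1]. The second sum in (3.1c) carries the weight $k_n^2$, where [10] has $k_n$.

### 3.2 Proof of Theorem 1

**(i)** Take $q$ such that $w=A_\lambda(q)$ satisfies $\delta:=\|w-v\|\le1$. By (1.1),
$$\phi_n=\langle U_n,w-v\rangle+\langle u_n-v,v\rangle+\langle v-w,v\rangle\ge-\delta\|U_n\|-\delta\|v\|.$$
Young's inequality gives a constant $C'$, independent of $q$, such that
$$\epsilon\|U_{n+1}\|^2+\pi_n\phi_{n+1}\ge-C'\delta,\qquad\tfrac18\|U_n\|^2+\pi_n'\phi_n\ge-C'\delta.$$
Sum (2.5c) and use (2.5b) to obtain
$$\tfrac18t_n^2\|U_n\|^2\le\mathcal E_{n_0}+C'\delta\Big(t_n^2+\sum_{j=n_0}^{n-1}\frac{t_j^2}j\Big).$$
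Since $(\rho_n)$ is nondecreasing, (2.3) shows that $t_n\to\infty$ and that the last sum is $\mathcal O(t_n^2)$. Hence $\limsup\|u_n-w\|^2\le C''\delta$, with $C''$ independent of $q$. As $\delta$ can be taken arbitrarily small, $u_n\to v$.

**(ii)** Take $q$ with $A_\lambda(q)=v$. Then $X_n=y_n-q$, $\phi_n\ge0$ and
$$\|u_n\|^2-\|v\|^2=\|U_n\|^2+2\phi_n.$$
By (2.5), the sequences $(F_n)$ and $(\mathcal E_n)$ are eventually nonnegative and nonincreasing. They converge, and so does $(V_n)$. Summing (2.5c) and using (2.3) gives (3.1d), the second estimate in (3.1c), and
$$\sum_n\frac1n\big(t_n^2\|U_n\|^2+t_n^2\phi_n+\|Y_n\|^2\big)<\infty.\tag{3.2}$$
It follows that $\sum|V_n|/n<\infty$, so $V_n\to0$.

By (2.4) and convexity, for large $n$,
$$\|Y_{n+1}\|^2\le(1-\beta_n)\|Y_n\|^2+\beta_nt_n^2\|U_{n+1}\|^2.$$
The last term is summable by (3.2). Thus $(\|Y_n\|)$ converges, and (3.2) forces its limit to be $0$. Consequently
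$$\|t_nU_n-Y_n\|^2+2\zeta_nt_n^2\phi_n=\frac{V_n}{1-\beta_n}+\|Y_n\|^2\longrightarrow0.$$
Hence $t_nU_n\to0$ and $t_n^2\phi_n\to0$. Together with (3.2), this proves (3.1a). The first equality in (2.4) then gives (3.1b).

Next, the second relation in (2.1), written for $(X_n,U_n)$, reads
$$\dot X_{n+1}-\dot X_n=-(1-\theta_n)\dot X_n-\rho_n\dot u_{n+1}-(\rho_n-\gamma_n\rho_{n-1})U_n.$$
The three coefficients are $\mathcal O(1/n)$, $\mathcal O(t_n/n)$ and $\mathcal O(t_n/n^2)$. The first estimate in (3.1c) therefore follows from those already proved. Finally, $(\|X_n\|)$ converges because $(F_n)$ converges and $Y_n\to0$.

**(iii)** Here $v=0$, so $(\|x_n-q\|)$ converges for every zero $q$. Since $A_\lambda(x_n)\to0$ and the graph of $A_\lambda$ is sequentially weak–strong closed, every weak cluster point of $(x_n)$ is a zero. Opial's lemma gives weak convergence. Moreover, $z_n-x_{n+1}=\rho_nu_{n+1}\to0$ by (3.1a). □

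## 4 An explicit estimate at every iteration

### 4.1 The scheme and its convergence

Fix $r>0$ and $x_0\in\mathcal H$, and put $z_0=x_0$ and $u_0=0$. For $n\ge1$, let
$$x_n=J_{rA}(z_{n-1}),\qquad u_n=\frac{z_{n-1}-x_n}r\in Ax_n,\qquad z_n=x_n+\frac{2n-2}{2n+3}\,(\dot x_n+ru_{n-1}).\tag{4.1}$$
The correction term is that of Kim [9]. The scheme is the fast Krasnosel'skiĭ–Mann iteration of [6] for $2J_{rA}-I$, with $\alpha=5/2$ and $s=1$. Its weak convergence and little-o rates in the presence of a zero are due to [6].

**Theorem 2** *Let $A$ be maximally monotone and let $(x_n,u_n)$ be given by (4.1).*

*(i) For all $n\ge1$ and $(q,w)\in\operatorname{gra}A$,*
$$\|u_n\|^2\le\|w\|^2+\frac{4\|x_0-q\|^2}{r^2n^2}.\tag{4.2}$$
*Consequently, $u_n\to v$ strongly.*

*(ii) Suppose that $v$ is attained, and let $d=\operatorname{dist}(x_0,A^{-1}(v))$. Then*
$$\|u_n-v\|\le\frac{2d}{rn},\qquad\sum_nn\big(\|u_n\|^2-\|v\|^2\big)\le\frac{27d^2}{r^2},$$
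$$\|u_n\|^2-\|v\|^2=o(n^{-2}),\qquad\|\dot x_n+rv\|=o(n^{-1}).$$

The function $x\mapsto\operatorname{dist}(0,Ax)^2$ need not be convex. The proof nevertheless treats $\|u_n\|^2$ as a potential energy, following the pattern that Attouch and Peypouquet [2] use for convex objectives.

### 4.2 Proof of Theorem 2

Replacing $A$ by $rA$, we take $r=1$. Fix $(q,w)\in\operatorname{gra}A$ and set
$$m_n=\frac{2n-2}{2n+3},\qquad e_n=\dot x_n+u_{n-1},\qquad U_n=u_n-w,$$
$$\Delta_n=\|u_n\|^2-\|w\|^2,\qquad H_n=\Delta_n+m_n^2\|e_n\|^2.$$
Scheme (4.1) says that $\dot x_{n+1}+u_{n+1}=m_ne_n$ for $n\ge1$.

**(a) Decay of the energy.** Expanding squares and using $\langle\dot x_{n+1},\dot u_{n+1}\rangle\ge0$, we find
$$\|\dot x_{n+1}+u_n\|^2+\|u_{n+1}\|^2\le\|\dot x_{n+1}+u_{n+1}\|^2+\|u_n\|^2.$$
Therefore
$$H_{n+1}\le\Delta_{n+1}+\|e_{n+1}\|^2\le H_n\qquad(n\ge1).\tag{4.3}$$

**(b) A distance estimate.** Let $W_n=x_0-q-\frac13\sum_{j=1}^nU_j$. For $n\ge1$,
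$$W_{n-1}=x_n-q+nw+\tfrac23(n-1)e_n+\tfrac13(2n+1)U_n.\tag{4.4}$$
Indeed, this holds for $n=1$ because $x_1=x_0-u_1$. When $n$ increases by one, the right side changes by $-U_n/3$, since $2(n-1)e_n=(2n+3)(\dot x_{n+1}+u_{n+1})$.

Let $0\le\delta<(n+2)/3$. We have $\langle U_n,x_n-q\rangle\ge0$ and $\Delta_n=\|U_n\|^2+2\langle U_n,w\rangle$. Hence (4.4) and Young's inequality give
$$\begin{aligned}\|W_{n-1}\|^2-\|W_{n-1}-\delta U_n\|^2&\ge\delta\Big(n\Delta_n+\frac{n+2-3\delta}3\|U_n\|^2+\frac43(n-1)\langle U_n,e_n\rangle\Big)\\&\ge\delta n\Delta_n-\frac{4\delta(n-1)^2}{3(n+2-3\delta)}\|e_n\|^2.\end{aligned}$$
The choices $\delta=1/3$ and $\delta=(n+2)/12$ yield, respectively,
$$\|W_{n-1}\|^2-\|W_n\|^2\ge\frac n3\Delta_n-\frac{4(n-1)^2}{9(n+1)}\|e_n\|^2,\tag{4.5}$$
$$\|W_{n-1}\|^2\ge\frac{n(n+2)}{12}\Delta_n-\frac{4(n-1)^2}{27}\|e_n\|^2.\tag{4.6}$$

**(c) The Lyapunov sequence.** Put $\mathcal G_0=\|x_0-q\|^2$ and $\mathcal G_n=\|W_n\|^2+\frac16n(n+1)H_n$ for $n\ge1$. By (4.3),
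$$\mathcal G_{n-1}\ge\|W_{n-1}\|^2+\tfrac16n(n-1)\big(\Delta_n+\|e_n\|^2\big)\qquad(n\ge1).\tag{4.7}$$
When we combine this with (4.5), the terms in $\Delta_n$ cancel exactly, so their sign does not matter. What remains is
$$\mathcal G_{n-1}-\mathcal G_n\ge(n-1)\Big(\frac{n(12n+13)}{6(2n+3)^2}-\frac{4(n-1)}{9(n+1)}\Big)\|e_n\|^2\ge\frac{(n-1)^2}{18(n+1)}\|e_n\|^2.\tag{4.8}$$
The last inequality holds because
$$n(n+1)(12n+13)-3(n-1)(2n+3)^2=n^2+22n+27>0.$$
Since $1/6>4/27$, inequalities (4.6)–(4.8) give
$$\|x_0-q\|^2\ge\mathcal G_{n-1}\ge\Big(\frac{n(n+2)}{12}+\frac{n(n-1)}6\Big)\Delta_n=\frac{n^2}4\Delta_n.$$
This is (4.2). It implies $\limsup\|u_n\|\le\|v\|$, and so $u_n\to v$ by (1.1).

**(d) The attained case.** Take $w=v$, and let $q$ be the projection of $x_0$ onto the closed convex set $A^{-1}(v)$. The first bound in (ii) follows from (4.2) and (1.1).

Now $\Delta_n$, $H_n$ and $\mathcal G_n$ are nonnegative. Summing (4.8) gives
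$$\sum_n\frac{(n-1)^2}{n+1}\|e_n\|^2\le18d^2.$$
Summing (4.5) then gives $\sum n\Delta_n\le3(d^2+8d^2)=27d^2$. Thus $\sum nH_n<\infty$. As $(H_n)$ is nonincreasing, $H_n=o(n^{-2})$. It remains to note that $\Delta_n\le H_n$ and
$$\|\dot x_{n+1}+v\|=\|m_ne_n-U_{n+1}\|\le2\sqrt{H_n}.\qquad□$$

**Remark 2** Theorem 2 also gives rates when $v$ is not attained. Let $p>0$, and suppose that for each large $R$ there is $(q,w)\in\operatorname{gra}A$ with $\|x_0-q\|\le R$ and $\|w\|^2-\|v\|^2=\mathcal O(R^{-p})$. Taking $R=n^{2/(p+2)}$ in (4.2) gives $\|u_n-v\|=\mathcal O(n^{-p/(p+2)})$.

### 4.3 The convex case

Consider the minimization of $f(\xi)$ subject to $L\xi=h$. Here $f$ is proper, convex and lower semicontinuous on a Hilbert space, $L$ is a bounded linear map into $\mathcal H$, and $h\in\mathcal H$. Feasibility is not assumed.

The pairs $(q,h-L\xi)$ such that $\xi$ minimizes $f+\langle q,L\,\cdot\rangle$ form a monotone set. Let $A$ be a maximally monotone extension of it. Suppose that each function
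$$\xi\mapsto f(\xi)+\langle z_{n-1},L\xi-h\rangle+\tfrac r2\|L\xi-h\|^2$$
has a minimizer $\xi_n$. The optimality condition shows that $J_{rA}(z_{n-1})=z_{n-1}+r(L\xi_n-h)$. Thus (4.1) is an augmented Lagrangian method, and (4.2) becomes
$$\|L\xi_n-h\|^2\le\|L\xi-h\|^2+\frac{4\|x_0-q\|^2}{r^2n^2}$$
for every multiplier $q$ and every minimizer $\xi$ of $f+\langle q,L\,\cdot\rangle$.

## 5 The best constant for a prescribed number of iterations

### 5.1 An optimal method

Let $N\ge2$ and $r_1,\dots,r_N>0$. There is a unique $\mu\in(0,1/\max_nr_n)$ such that
$$\sum_{n=1}^N\arcsin(\mu r_n)=\frac\pi2.\tag{5.1}$$
It satisfies $\mu\le\pi/(2\sum_nr_n)$. If all indexes equal $r$, then $\mu=r^{-1}\sin(\pi/(2N))$.

Put $s_n=\mu r_n$, $c_n=\sqrt{1-s_n^2}$ and $\Theta_n=\sum_{j=1}^n\arcsin s_j$. Starting from $C_0=1$ and $S_0=0$, define
$$C_n=\frac{C_{n-1}+s_nS_{n-1}}{c_n},\qquad S_n=\frac{S_{n-1}+s_nC_{n-1}}{c_n},\qquad M_n=\frac{S_n}{C_n},\qquad\omega_n=1-\frac{\cos\Theta_n}{C_n}.\tag{5.2}$$
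Both $(C_n)$ and $(S_n)$ increase, and $C_n^2-S_n^2=1$. Hence $0\le M_n<1$ and $0=\omega_0<\omega_1<\dots<\omega_N=1$.

**(Fixed-horizon method)**

▷ **Step 1.** Choose $x_0\in\mathcal H$. Set $q_0=x_0$ and $u_0=w_0=h_0=0$.

▷ **Step 2.** For $n=1,\dots,N$, compute
$$\begin{aligned}z_{n-1}&=\frac{\omega_{n-1}}{\omega_n}(x_{n-1}+r_nu_{n-1})+\frac{\dot\omega_n}{\omega_n}\big(q_{n-1}+r_nw_{n-1}-c_nC_{n-1}h_{n-1}\big),\\x_n&=J_{r_nA}(z_{n-1}),\qquad u_n=(z_{n-1}-x_n)/r_n\in Ax_n,\\\hat x_n&=(\omega_nx_n-\omega_{n-1}x_{n-1})/\dot\omega_n,\qquad h_n=(q_{n-1}-\hat x_n)/C_{n-1},\\q_n&=\hat x_n+C_nh_{n-1},\qquad w_n=w_{n-1}+\mu(S_nh_{n-1}-S_{n-1}h_n).\end{aligned}\tag{5.3}$$

Each step uses one resolvent evaluation, and the coefficients depend only on the indexes. For the analysis, put $\hat u_n=(\omega_nu_n-\omega_{n-1}u_{n-1})/\dot\omega_n$.

**Proposition 2** *Suppose that $\mu=1$. For $q,w\in\mathcal H$, let*
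$$\mathcal L_n=\|h_n\|^2+\|q_n-q\|^2+\|w_n-w\|^2-2M_n\langle q_n-q,w_n-w\rangle.$$
*The ratios $\kappa_n=\dot\omega_n/\dot M_n$ are positive and nondecreasing. Moreover, for $1\le n\le N$,*
$$\mathcal L_{n-1}-\mathcal L_n=2\dot M_n\langle\hat x_n-q,\hat u_n-w\rangle,\tag{5.4}$$
$$\omega_nu_n+(1-\omega_n)w_n=(\sin\Theta_n)h_n.\tag{5.5}$$

See Appendix A.2 for the proof.

**Theorem 3** *Let $A$ be maximally monotone, let $N\ge2$, and let $\mu$ solve (5.1). Then the method (5.3) satisfies*
$$\|u_N\|^2\le\|w\|^2+\mu^2\|x_0-q\|^2\qquad\text{for all }(q,w)\in\operatorname{gra}A.$$
*In particular, if $v$ is attained and $d=\operatorname{dist}(x_0,A^{-1}(v))$, then*
$$\|u_N-v\|\le\mu d\le\frac{\pi d}{2(r_1+\dots+r_N)}.$$

*Proof* Replace $A$ by $x\mapsto A(x/\mu)$, and multiply the indexes and the vectors $x_n,z_n,\hat x_n,h_n,q_n,q$ by $\mu$. This reduces the claim to the case $\mu=1$.

Fix $(q,w)\in\operatorname{gra}A$ and put $g_n=\langle x_n-q,u_n-w\rangle$. Expansion gives
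$$\dot\omega_n\langle\hat x_n-q,\hat u_n-w\rangle=\omega_ng_n-\omega_{n-1}g_{n-1}+\frac{\omega_n\omega_{n-1}}{\dot\omega_n}\langle\dot x_n,\dot u_n\rangle.$$
Since $\omega_0=0$ and $A$ is monotone,
$$\Sigma_n:=\sum_{j=1}^n\dot\omega_j\langle\hat x_j-q,\hat u_j-w\rangle\ge\omega_ng_n\ge0.$$
By (5.4) and summation by parts,
$$\tfrac12(\mathcal L_0-\mathcal L_N)=\frac{\Sigma_N}{\kappa_N}+\sum_{n=1}^{N-1}\Big(\frac1{\kappa_n}-\frac1{\kappa_{n+1}}\Big)\Sigma_n\ge0.$$
Equation (5.5) gives $u_N=h_N$. As $0\le M_N<1$, we conclude that
$$\|u_N\|^2\le\mathcal L_N\le\mathcal L_0=\|x_0-q\|^2+\|w\|^2.$$
The last assertion follows from (1.1). □

The points $x_n$ are running averages of the auxiliary points $\hat x_n$. This device is analogous to Cutkosky's online-to-batch conversion [7].

### 5.2 A matching lower bound

A *deterministic method with indexes $r_1,\dots,r_N$* chooses each query $z_{n-1}$ as a function of $x_0$ and the earlier answers. It then receives $x_n=J_{r_nA}(z_{n-1})$ and $u_n=(z_{n-1}-x_n)/r_n$.

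**Theorem 4** *Let $\mathcal H$ be infinite-dimensional, $x_0\in\mathcal H$, $N\ge2$ and $0<\mu'<\mu$, where $\mu$ solves (5.1). For every deterministic method with indexes $r_1,\dots,r_N$, there are a continuous affine monotone operator $A$ and a point $q$ such that*
$$\min_{1\le n\le N}\|u_n\|^2>\|Aq\|^2+\mu'^2\|x_0-q\|^2.$$

The proof is in Appendix A.3. It uses residual polynomials and a resisting oracle, in the manner of Nemirovsky [11]. Jia, Shehu and Yao [8] use a related interpolation argument for the case $w=0$.

**Remark 3** For constant indexes, the optimal value of $(rN\mu)^2$ tends to $\pi^2/4$. Scheme (4.1) achieves $4$ without knowing $N$.

The optimality in Theorem 4 concerns (1.3) over the whole graph. For $\|u_N-v\|$ alone, Theorem 3 is within a factor $\pi/2$ of the lower bound $d/(rN)$ of [12], and we do not determine the exact constant. We also leave open whether the sequence $(y_n)$ of Theorem 1 converges weakly when $v\ne0$ is attained.

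## Appendix

### A.1 Proof of Proposition 1

Take $n$ large enough that $\beta_n\le1/2$, $\zeta_n\ge\zeta/2$ and $\ell_{n+1}>0$. All thresholds and implied constants below depend only on the parameters.

**(1) The sequence $F_n$.** By (2.4),
$$X_n+Y_n=X_{n+1}+Y_{n+1}+\eta\rho_nU_{n+1},\qquad(1-\beta_n)Y_n=Y_{n+1}-(1-\eta)\rho_nU_{n+1}.$$
Take squared norms, divide by $\eta$ and $1-\eta$ respectively, and add. Since $\langle U_n,X_n\rangle=g_n+\ell_n\phi_n$, this gives
$$F_n-F_{n+1}=\frac{\beta_n(2-\beta_n)}{1-\eta}\|Y_n\|^2+\rho_n^2\|U_{n+1}\|^2+2\rho_n(g_{n+1}+\ell_{n+1}\phi_{n+1}).\tag{A.1}$$
Inequality (2.5a) follows.

**(2) The sequence $V_n$.** Again by (2.4),
$$\frac{\dot X_{n+1}}{\beta_n}=Y_n-t_nU_{n+1},\qquad(1-\beta_n)\frac{\dot X_{n+1}}{\beta_n}=Y_{n+1}-(1-\eta\beta_n)t_nU_{n+1}.$$
Pair the first equality with $-2(1-\beta_n)t_nU_n$ and the second with $2t_nU_{n+1}$. Adding them, we obtain
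$$\begin{aligned}(1-\beta_n)t_n^2\Big(\frac2{\rho_n}\langle\dot U_{n+1},\dot X_{n+1}\rangle+\|\dot U_{n+1}\|^2\Big)={}&(1-\beta_n)\big(t_n^2\|U_n\|^2-2t_n\langle U_n,Y_n\rangle\big)\\&+2t_n\langle U_{n+1},Y_{n+1}\rangle-(1+\beta_n-2\eta\beta_n)t_n^2\|U_{n+1}\|^2.\end{aligned}$$
Monotonicity of $A_\lambda$ gives $\langle\dot U_{n+1},\dot X_{n+1}\rangle\ge\zeta_n\rho_n(\phi_{n+1}-\phi_n)$. Hence
$$V_n-V_{n+1}\ge\tfrac12t_n^2\|\dot u_{n+1}\|^2+\alpha_n\|U_{n+1}\|^2+\alpha_n'\langle U_{n+1},Y_{n+1}\rangle+\alpha_n''\phi_{n+1},\tag{A.2}$$
with the following coefficients. Put $\sigma=a_1-a_2-a-1$, which is positive by (1.2). By (2.3) and Lemma 1,
$$\begin{aligned}\alpha_n&=(1+\beta_n-2\eta\beta_n)t_n^2-(1-\beta_{n+1})t_{n+1}^2=\big(2\sigma+\mathcal O(n^{-1})\big)t_n^2/n,\\\alpha_n'&=2(1-\beta_{n+1})t_{n+1}-2t_n=\mathcal O(t_n/n),\\\alpha_n''&=2(1-\beta_n)\zeta_nt_n^2-2(1-\beta_{n+1})\zeta_{n+1}t_{n+1}^2=\mathcal O(t_n^2/n).\end{aligned}$$
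Also $\|Y_{n+1}\|\le\|Y_n\|+\beta_nt_n\|U_{n+1}\|$. Young's inequality therefore gives a constant $D$ such that, for large $n$,
$$\alpha_n\|U_{n+1}\|^2+\alpha_n'\langle U_{n+1},Y_{n+1}\rangle\ge\frac\sigma nt_n^2\|U_{n+1}\|^2-\frac Dn\|Y_n\|^2.$$

**(3) Combination.** The sequences $n\beta_n$ and $n\rho_n\ell_{n+1}/t_n^2$ have positive limits. We can thus choose $K\ge3$ so that, for large $n$,
$$Kn\beta_n\ge D+1,\qquad\pi_n:=\frac n{t_n^2}\big(\alpha_n''+2K\rho_n\ell_{n+1}\big)\ge1.$$
The sequence $(\pi_n)$ is bounded. Adding $K$ times (A.1) to (A.2) proves (2.5c) for any $\epsilon\le\sigma$.

Finally, put $\pi_n'=2(1-\beta_n)\zeta_n$, which is bounded and at least $\zeta/2$. We have
$$V_n\ge\tfrac14t_n^2\|U_n\|^2-2\|Y_n\|^2+\pi_n't_n^2\phi_n,\qquad F_n\ge\|Y_n\|^2.$$
These inequalities prove (2.5b). We may take $\epsilon=\min\{1,\sigma,\zeta/2\}$. □

### A.2 Proof of Proposition 2

In this proof we write $s=s_n=r_n$ and $c=c_n$. From (5.2),
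$$cC_{n-1}=C_n-sS_n,\quad cS_{n-1}=S_n-sC_n,\quad C_nC_{n-1}-S_nS_{n-1}=\frac1c,\quad\dot M_n=\frac s{cC_nC_{n-1}}.\tag{A.3}$$
The first two lines of (5.3) give $\hat x_n+s\hat u_n=q_{n-1}+sw_{n-1}-cC_{n-1}h_{n-1}$. Consequently
$$\begin{aligned}\hat x_n-q_{n-1}&=-C_{n-1}h_n,&\qquad\dot M_n(\hat u_n-w_{n-1})&=\frac{h_n-ch_{n-1}}{cC_n},\\\dot q_n&=C_nh_{n-1}-C_{n-1}h_n,&\dot w_n&=S_nh_{n-1}-S_{n-1}h_n.\end{aligned}\tag{A.4}$$

**(1) The ratios.** By (A.3), $\kappa_n=\frac cs(C_n\cos\Theta_{n-1}-C_{n-1}\cos\Theta_n)$. Using (5.2) and $\cos\Theta_{n-1}=c\cos\Theta_n+s\sin\Theta_n$, we get two expressions:
$$\kappa_n=c\,(C_n\sin\Theta_n+S_{n-1}\cos\Theta_n)=C_{n-1}\sin\Theta_n+S_{n-1}\cos\Theta_{n-1}.\tag{A.5}$$
For $1\le n<N$ we have $0<\Theta_n<\Theta_{n+1}\le\pi/2$. The first expression at $n$ and the second at $n+1$ then give
$$0<\kappa_n\le C_n\sin\Theta_{n+1}+S_n\cos\Theta_n=\kappa_{n+1}.$$

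**(2) Proof of (5.4).** Both sides are quadratic functions of $(q,w)$, with the same quadratic part $2\dot M_n\langle q,w\rangle$. Their linear parts agree because (A.3) and (A.4) give
$$\dot q_n-M_n\dot w_n=-\frac{h_n-ch_{n-1}}{cC_n}=-\dot M_n(\hat u_n-w_{n-1}),$$
$$\dot w_n-M_n\dot q_n=\frac{s}{cC_n}h_n=-\dot M_n(\hat x_n-q_{n-1}).$$
It remains to compare their values at $(q,w)=(q_{n-1},w_{n-1})$. Since $1-M_n^2=C_n^{-2}$, the left side there equals
$$\begin{aligned}&\|h_{n-1}\|^2-\|h_n\|^2-\|\dot w_n-M_n\dot q_n\|^2-C_n^{-2}\|\dot q_n\|^2\\&\qquad=\frac{2C_{n-1}}{C_n}\langle h_n,h_{n-1}\rangle-\frac{c^2C_n^2+s^2+c^2C_{n-1}^2}{c^2C_n^2}\|h_n\|^2.\end{aligned}$$
The last numerator equals $2cC_nC_{n-1}$, because $(C_n-cC_{n-1})^2=s^2S_n^2=s^2(C_n^2-1)$. The left side is thus
$$-\frac{2C_{n-1}}{cC_n}\langle h_n,h_n-ch_{n-1}\rangle.$$
By (A.4), this is also the value of the right side.

**(3) Proof of (5.5).** Both sides vanish at $n=0$. By (A.4), the increment of the left side is
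$$\dot\omega_n(\hat u_n-w_{n-1})+(1-\omega_n)\dot w_n=\frac{\kappa_n}{cC_n}(h_n-ch_{n-1})+\frac{\cos\Theta_n}{C_n}(S_nh_{n-1}-S_{n-1}h_n).$$
By (A.5), the coefficient of $h_n$ is $\sin\Theta_n$. By (A.5) and (A.3), the coefficient of $h_{n-1}$ is $s\cos\Theta_n-c\sin\Theta_n=-\sin\Theta_{n-1}$. The two sides of (5.5) therefore have equal increments. □

### A.3 Proof of Theorem 4

**(1) An interpolation formula.** Let $\vartheta_k=\arcsin(\mu'r_k)$ and $\Theta=\sum_k\vartheta_k<\pi/2$. Put $m=\lceil N/2\rceil$ and
$$E(t)=\prod_{k=1}^N(\cos\vartheta_k+it\sin\vartheta_k).$$
Then $E(1)=e^{i\Theta}$. On $[1,\infty)$, the argument of $E$ increases continuously from $\Theta$ toward $N\pi/2$. Fix $\Theta'\in(\Theta,\pi/2)$. Since $2m-1\le N$, there are nodes $1<\tau_1<\dots<\tau_m$ with $\arg E(\tau_j)=\Theta'+(j-1)\pi$.

Let $G$ be a real odd polynomial of degree at most $2m-1$. Apply Lagrange interpolation to $G(t)/t$, viewed as a polynomial in $t^2$. Since $1$ lies to the left of all the nodes, the signs alternate:
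$$G(1)=\sum_{j=1}^m(-1)^{j-1}\nu_j\frac{G(\tau_j)}{|E(\tau_j)|},$$
where the numbers $\nu_j>0$ do not depend on $G$. Taking $G=\operatorname{Im}E$ gives
$$\nu:=\sum_j\nu_j=\frac{\sin\Theta}{\sin\Theta'}<1.$$
By the Cauchy–Schwarz inequality,
$$G(1)=1\quad\Longrightarrow\quad\sum_j\nu_j\frac{G(\tau_j)^2}{|E(\tau_j)|^2}\ge\frac1\nu>\nu.\tag{A.6}$$

**(2) A model operator.** Regard $\mathbb C^m$ as a real Hilbert space, and put $f_j=\sqrt{\tau_j^2-1}$. Let $B$ multiply the $j$th coordinate by $i\mu'f_j$, so that $B$ is skew. Define $e,\xi\in\mathbb C^m$ by
$$e_j=\tau_j\sqrt{\nu_j},\qquad\xi_j=\frac{if_je_j}{\mu'\tau_j^2}.$$
Then $(e+B\xi)_j=e_j/\tau_j^2$, and therefore
$$\|e+B\xi\|^2+\mu'^2\|\xi\|^2=\nu.\tag{A.7}$$

Let $\mathcal K_0=\{0\}$. For $1\le n\le N$, let $\mathcal K_n$ be the space of vectors
$$P(B)\prod_{k=1}^n(I+r_kB)^{-1}e,$$
where $P$ is a real polynomial of degree at most $n-1$. Let $\mathcal R_n\subset\mathcal K_n$ consist of the vectors obtained with $P(0)=1$. Both families increase with $n$, and
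$$z\in\mathcal K_{n-1}\quad\Longrightarrow\quad(I+r_nB)^{-1}(e+Bz)\in\mathcal R_n.\tag{A.8}$$

Take $y\in\mathcal R_N$, with polynomial $P$. The function
$$G(t)=t\,\operatorname{Re}P\big(i\mu'\sqrt{t^2-1}\big)\qquad(t\ge1)$$
extends to a real odd polynomial of degree at most $2m-1$, and $G(1)=1$. Moreover,
$$|1+i\mu'r_kf_j|^2=\cos^2\vartheta_k+\tau_j^2\sin^2\vartheta_k.$$
Hence (A.6) gives
$$\|y\|^2=\sum_j\nu_j\frac{\tau_j^2|P(i\mu'f_j)|^2}{|E(\tau_j)|^2}>\nu.\tag{A.9}$$

**(3) The resisting oracle.** We build a real linear isometry $Q:\mathbb C^m\to\mathcal H$ while the method runs. Suppose that $Q$ is defined on $\mathcal K_{n-1}$ when the query $z_{n-1}$ arrives. Extend it isometrically to $\mathcal K_n$, sending the orthogonal complement of $\mathcal K_{n-1}$ in $\mathcal K_n$ to directions orthogonal to $z_0-x_0,\dots,z_{n-1}-x_0$. This is possible because $\dim\mathcal H=\infty$. After the last query, extend $Q$ to $\mathbb C^m$ in the same way.

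With this construction, $Q^*(z_{n-1}-x_0)$ belongs to $\mathcal K_{n-1}$ and does not depend on the later extensions. We answer the $n$th query with
$$u_n=Q(I+r_nB)^{-1}\big(e+BQ^*(z_{n-1}-x_0)\big),\qquad x_n=z_{n-1}-r_nu_n.$$
By (A.8), this answer is already determined at step $n$, and $u_n\in Q(\mathcal R_N)$.

These are exactly the answers for the continuous affine monotone operator
$$Ax=Q\big(e+BQ^*(x-x_0)\big).$$
Take $q=x_0+Q\xi$. By (A.7) and (A.9),
$$\|u_n\|^2>\nu=\|Aq\|^2+\mu'^2\|x_0-q\|^2\qquad(1\le n\le N).\qquad□$$

## References

1. Applegate, D., Díaz, M., Lu, H., Lubin, M.: Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. arXiv:2102.04592 (2021)
2. Attouch, H., Peypouquet, J.: The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. SIAM J. Optim. **26**, 1824–1834 (2016)
3. Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
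4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
5. Boţ, R.I., Chenchene, E., Fadili, J.M.: Fast Krasnoselskii–Mann method with overrelaxation and preconditioners. arXiv:2411.18574 (2024)
6. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. **61**, 2813–2843 (2023)
7. Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. In: Proceedings of ICML (2019)
8. Jia, Z., Shehu, Y., Yao, Y.: Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643 (2026)
9. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
10. Maingé, P.-E.: Accelerated proximal algorithms with a correction term for monotone inclusions. Appl. Math. Optim. **84** (2021)
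11. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
12. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of ICML (2022)
13. Park, J., Ryu, E.K.: Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In: Proceedings of ICML (2023)
14. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Israel J. Math. **9**, 235–240 (1971)
15. Yuan, Y., Zhang, Y.: Symplectic discretization approach for developing new proximal point algorithm. arXiv preprint (2023)
16. Zhang, S., Zhou, X., Zhang, J.: SAHM: second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate. arXiv:2611.37074 (2026)
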